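# Which multivariate normal regression models with general parameterization need no bias correction?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a normal model whose mean and covariance share parameters, Patriota and Lemonte obtained the $n^{-1}$ bias of the maximum likelihood estimator as the coefficient vector of a weighted regression. The residual of that regression gives the leading bias of the fitted first and second moments. We ask when these moments are unbiased, assuming only a smooth model with an unknown scale factor. If the residual vanishes, a trace of the bias equals $\gamma^2/n^2+O(n^{-3})$, where $\gamma$ is the statistical curvature. We deduce that the bias has order $n^{-1}$, has order $n^{-2}$, or is exactly zero once inequality constraints are dropped. The last case occurs only inside regular exponential families. We then list the unbiased models among univariate regressions, among models that do not depend on the units of measurement, and among variance component models.

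## 1 Introduction

Maximum likelihood estimators (MLEs) in normal models are usually biased, and part of the bias reflects only the choice of parameters. The fitted moments do not depend on that choice, so their bias belongs to the model itself. It is zero when the mean and covariance are unrestricted. It is natural to ask which other models have this property, and whether a nonlinear model can be among them.

Much is known about the leading term of the bias. Cox and Snell (1968) give a general formula. Box (1971) and Cook, Tsai and Wei (1986) treat nonlinear regression, and Amari (1985) expresses the leading term geometrically. Patriota and Lemonte (2009) allow the mean and covariance to share parameters and reduce the calculation to weighted least squares. Terms of order $n^{-2}$ go back to Shenton and Bowman (1963), but they are long expressions with no evident sign.

Exact results are available for particular linear structures. Seely (1971), Szatrowski (1980) and Jensen (1988) study covariance structures that are Jordan algebras, where the MLE is linear in the sample covariance matrix. Decomposable graphical models reduce to recursive regressions (Wermuth, 1980; Lauritzen, 1996), and Wiesel, Eldar and Hero (2010) study unbiased estimation of their precision matrices. More recently, Chojecki et al. (2026) found a wider class of linear precision models with explicit normalizing constants. All these works assume a linear structure. We know of none that derives it from unbiasedness.

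This paper does so, starting from an arbitrary smooth model with a free scale. The main step is to find a component of the $n^{-2}$ bias that becomes a sum of squares when the Patriota–Lemonte regression fits perfectly. It forces a model with smaller bias to be linear in its natural parameters. Two consequences are that, among unit-free covariance structures, the factor $n/(n-1)$ removes the bias only for decomposable graphical models, and that an unbiased univariate regression can always be written without shared parameters.

Section 2 specifies the model. Section 3 computes the bias, and Section 4 proves that only three cases occur. Section 5 classifies special models, Section 6 works through two examples, and Section 7 concludes.

## 2 Model specification

We observe independent vectors
$$Y_{ij}\sim\mathcal N_q(\mu_i(\theta),\Sigma_i(\theta)),\qquad i=1,\dots,k,\quad j=1,\dots,n.$$
The index $i$ labels the points of a fixed design, which is replicated $n$ times. Covariates are absorbed in $\mu_i$ and $\Sigma_i$. Each $\Sigma_i$ is positive definite, with inverse $\Omega_i$. Let $\mathcal M$ be the set of values of $(\mu_i,\Sigma_i)_{i\le k}$. We assume throughout:

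**(A1)** The parameter ranges over a connected open subset of $\mathbb R^p$, and $\theta\mapsto(\mu_i,\Sigma_i)_{i\le k}$ is a $C^\infty$ embedding.

**(A2)** If $(\mu_i,\Sigma_i)_{i\le k}\in\mathcal M$, then $(\mu_i,c\Sigma_i)_{i\le k}\in\mathcal M$ for every $c>0$.

The MLE $(\hat\mu_i,\hat\Sigma_i)$ is a measurable maximizer of the likelihood over the closure of $\mathcal M$ among nonsingular normal laws. It exists almost surely for $n>q$. Put
$$\hat M_i=\hat\Sigma_i+(\hat\mu_i-\mu_i)(\hat\mu_i-\mu_i)^\top,\qquad \varepsilon=(\hat\mu_i-\mu_i,\ \hat M_i-\Sigma_i)_{i\le k}.$$
Then $\mathbb E\varepsilon=0$ exactly when the fitted values of $\mathbb EY_{ij}$ and $\mathbb EY_{ij}Y_{ij}^\top$ are unbiased. We call $\mathbb E\varepsilon$ the *bias of the fitted moments*.

A *direction* is a list $v=(a_i,C_i)_{i\le k}$ of vectors and symmetric matrices. Directions carry the inner product
$$\langle v,v'\rangle=\sum_i\Big\{a_i^\top\Omega_ia_i'+\tfrac12\operatorname{tr}(\Omega_iC_i\Omega_iC_i')\Big\}.\tag{1}$$
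We now suppress $i$, and write $a_r,a_{rs}$ and $C_r,C_{rs}$ for the partial derivatives of $\mu$ and $\Sigma$. Let $F_r=(a_r,C_r)$. The information in one replicate is $K=(\langle F_r,F_s\rangle)$, and its inverse has entries $\kappa^{rs}$. The theorem of Patriota and Lemonte says that the $n^{-1}$ bias of $\hat\theta$ is $1/n$ times the coefficient vector in the regression of
$$\xi=-\tfrac12\sum_{r,s}\kappa^{rs}\big(a_{rs},\ C_{rs}+a_ra_s^\top+a_sa_r^\top\big)$$
on $F_1,\dots,F_p$, with weights given by (1). Write $v^\perp$ for the residual of $v$ in this regression, and define
$$e=\xi^\perp,\qquad h_{rs}=\big(a_{rs}-C_r\Omega a_s-C_s\Omega a_r,\ \ C_{rs}-C_r\Omega C_s-C_s\Omega C_r\big)^\perp,$$
$$\bar h=\sum_{r,s}\kappa^{rs}h_{rs},\qquad \gamma^2=\sum_{r,s,u,v}\kappa^{ru}\kappa^{sv}\langle h_{rs},h_{uv}\rangle .$$
The quantities $e$, $\bar h$ and $\gamma$ do not depend on the parameterization. The last is the multiparameter form of the curvature of Efron (1975).

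We also use the exponential family form of the model. Let $x$ collect the linear and quadratic monomials of each response vector in one replicate. Let $\bar x$ be its average over replicates, $\eta=\mathbb Ex$, and $\hat\eta$ the fitted value of $\eta$. The natural parameter $\omega$ is identified with the list of polynomials
$$f_i(y)=\mu_i^\top\Omega_iy-\tfrac12y^\top\Omega_iy .$$
If $L$ is a vector space of such lists, the *linear model* $\mathcal M_L$ consists of all elements of $L$ with every $\Omega_i$ positive definite.

Identify a change in $\eta$ with the resulting change in the first two moments about the true means. Identify a change $d\omega$ with the change $\operatorname{Cov}(x)\,d\omega$ in $\eta$. Thus the polynomial $b^\top(y-\mu)+\frac12(y-\mu)^\top A(y-\mu)$ corresponds to the direction $(\Sigma b,\Sigma A\Sigma)$, and (1) is the Fisher metric. Differentiation gives
$$\hat\eta-\eta=\varepsilon,\qquad \eta_r=\omega_r=F_r,\qquad \sum\kappa^{rs}\eta_{rs}=-2\xi,\qquad \omega_{rs}^\perp=h_{rs}.\tag{2}$$

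The following lemma justifies computing expectations by Taylor expansion.

**Lemma 1.** *For each $\theta$ there is a neighbourhood $U$ of $\eta$ on which $\hat\eta$ is a smooth function of $\bar x$ and solves the likelihood equations. Moreover, $\mathbb E|\hat\eta|^2$ is bounded for large $n$, and $\mathbb E\{(1+|\hat\eta|)\mathbf 1(\bar x\notin U)\}=O(e^{-cn})$ for some $c>0$.*

*Proof.* The MLE minimizes the Kullback–Leibler divergence from the saturated fit, so it tends to the true point as $\bar x\to\eta$. By (A1), $\mathcal M$ agrees with its closure near that point. The implicit function theorem gives the first claim, since $K$ is nonsingular.

Let $S_i$ be the sample covariance matrix with divisor $n$, and let $d_i=\bar Y_i-\hat\mu_i$. Maximality over the scale gives
$$\sum_i\operatorname{tr}\{\hat\Sigma_i^{-1}(S_i+d_id_i^\top)\}=kq,$$
so $kq\,\hat\Sigma_i\succeq S_i+d_id_i^\top$. Comparison with the best rescaling of the true point gives $\prod_i|\hat\Sigma_i|\le C(1+|\bar x|)^{kq}$.

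Hence $|\hat\eta|$ is bounded by a polynomial in $|\bar x|$ and the traces of the $S_i^{-1}$. Each diagonal entry of $S_i^{-1}$ is a constant times $n/\chi^2_{n-q}$, so $\mathbb E|\hat\eta|^2$ is bounded for large $n$. The Chernoff bound and the Cauchy–Schwarz inequality finish the proof. ∎

## 3 Biases of the fitted moments

Fix the true point. Make an affine change of $x$ so that it has mean zero and identity covariance, and so that its first $p$ coordinates span the scores. Split $\bar x=(X,Z)$ accordingly. Near the true value $\omega_0$, the model can be parameterized as
$$\omega=\omega_0+w(t),\qquad w(t)=\Big(t,\ \tfrac12\sum h_{rs}t_rt_s+O(|t|^3)\Big).$$
In these coordinates $K=I$ at $t=0$.

Let $c_{rsu}$ denote the third cumulants of $x$, and let $\tau_{rs}=(c_{rs\alpha})_{\alpha>p}$. The mean of $x$ at $\omega_0+w$ has coordinates $w_a+\frac12\sum_{b,d}c_{abd}w_bw_d+O(|w|^3)$. Therefore $g_{rs}=h_{rs}+\tau_{rs}$ is the residual of $\eta_{rs}$, and (2) gives $\sum_r g_{rr}=-2e$.

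Put $R=\bar x-\hat\eta=(R',R'')$, split in the same way. The likelihood equations are $R^\top\partial w(\hat t)/\partial t_r=0$. Solving them up to errors $O(|\bar x|^3)$ gives
$$\hat t_r=X_r-\tfrac12\sum_{s,u}c_{rsu}X_sX_u+\sum_s(h_{rs}^\top Z)X_s,$$
$$R'_r=-\sum_s(h_{rs}^\top Z)X_s,\qquad R''=Z-\tfrac12\sum_{r,s}g_{rs}X_rX_s.\tag{3}$$
Since $\mathbb E\bar x=0$, it follows that $\mathbb E\varepsilon=-\mathbb ER=-e/n+O(n^{-2})$.

The $n^{-2}$ term would ordinarily require two more orders in (3). Assumption (A2) avoids this for one component. It makes the set of natural parameters a cone, so $\omega_0+w(\hat t)$ is tangent to the model at $\hat t$ and is orthogonal to $R$. The vector $\sum_r\hat t_r\,\partial w(\hat t)/\partial t_r$ is also tangent there. Subtracting,
$$\omega_0^\top R=\Big\{\sum_r\hat t_r\frac{\partial w(\hat t)}{\partial t_r}-w(\hat t)\Big\}^\top R=\Big\{\tfrac12\sum h_{rs}\hat t_r\hat t_s+P(\hat t)+O(|\hat t|^4)\Big\}^\top R'',\tag{4}$$
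where $P$ is a homogeneous cubic.

Substitute (3) into (4). Third moments of $\bar x$ are the third cumulants of $x$ divided by $n^2$. Fourth moments agree with the normal ones up to $O(n^{-3})$. Terms of degree at least five have expectation $O(n^{-3})$, as do terms that are linear in $Z$ and cubic in $X$. Three terms remain, and up to $O(n^{-3})$ their expectations are
$$\mathbb E\,\tfrac12\sum(h_{rs}^\top Z)X_rX_s=\frac1{2n^2}\sum h_{rs}^\top\tau_{rs},$$
$$\mathbb E\sum(h_{rs}^\top Z)(h_{su}^\top Z)X_rX_u=\frac{\gamma^2}{n^2},$$
$$-\tfrac14\,\mathbb E\sum h_{rs}^\top g_{uv}X_rX_sX_uX_v=\frac1{2n^2}\Big\{\langle\bar h,e\rangle-\gamma^2-\sum h_{rs}^\top\tau_{rs}\Big\}.$$
The terms involving $\tau$ cancel, and the sum is $\{\gamma^2+\langle\bar h,e\rangle\}/(2n^2)$.

On the other hand, $\omega_0^\top x$ equals $-\frac12\sum_i(Y_i-\mu_i)^\top\Omega_i(Y_i-\mu_i)$ plus a constant. Hence
$$2\,\mathbb E\,\omega_0^\top R=\sum_i\mathbb E\operatorname{tr}(\Omega_i\hat M_i)-kq .$$
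This proves the first result.

**Theorem 1.** *Under (A1) and (A2), $\mathbb E\varepsilon=-e/n+O(n^{-2})$, and*
$$\sum_{i=1}^k\mathbb E\operatorname{tr}(\Sigma_i^{-1}\hat M_i)=kq+\frac{\gamma^2+\langle\bar h,e\rangle}{n^2}+O(n^{-3}).\tag{5}$$

The first assertion is the familiar leading term (Amari, 1985), written as a residual. The absence of an $n^{-1}$ term in (5) extends the degrees-of-freedom formula of Beale (1960): the variance lost by $\hat\Sigma$ reappears as the variance of $\hat\mu$. The new information is in the next term. Where the regression fits perfectly, any curvature makes the fitted second moments too large on average.

## 4 Exact unbiasedness

Suppose that $e$ and $\gamma$ vanish identically. By (2), every $\omega_{rs}$ lies in the span of the $\omega_r$. This span is therefore constant on the connected parameter space; call it $L$. It contains $\omega$ by (A2), so $\mathcal M$ is an open subset of $\mathcal M_L$. By analyticity, $e=0$ throughout $\mathcal M_L$.

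We work in $\mathcal M_L$, with linear coordinates $\theta$ ranging over an open convex cone $\Theta$. Let $\psi$ be the cumulant function of one replicate, so that $m=\nabla\psi$ is the mean map and $K=\nabla^2\psi$. Let $T=(\omega_r^\top\bar x)_{r\le p}$, and let $\mathcal T$ be the interior of its convex support. The family is regular. Hence $m$ is a diffeomorphism of $\Theta$ onto $\mathcal T$, and $\hat\theta=m^{-1}(T)$ almost surely for $n>q$ (Barndorff-Nielsen, 1978, Ch. 9).

Define
$$D(t,\theta)=\psi(\theta)-\psi(t)-(\theta-t)^\top m(t),\qquad \nu_\theta(dt)=e^{-nD(t,\theta)}|K(t)|^{1/2}dt .$$
Here $D$ is the Kullback–Leibler divergence of the law at $t$ from the law at $\theta$. We show that $\nu_\theta$, once normalized, is the law of $\hat\theta$.

We first check integrability. By the formula for the divergence between normal laws, the set $\{t:D\le\rho\}$ is compact in $\Theta$, and on it
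$$\|\Sigma_i(t)\|+|\mu_i(t)|^2\le C(1+\rho),\qquad \|\Omega_i(t)\|\le Ce^{2\rho}.$$
Thus $|t|\le C(1+\rho)e^{2\rho}$ there, while $K(t)$ is bounded by a polynomial in $\rho$. Consequently every power of $D$ is $\nu_\theta$-integrable when $n>2p$.

Fix a design point, drop its index, and set
$$W=(-\Omega\mu,\ \Omega),\qquad N=\begin{pmatrix}1&\mu^\top\\ \mu&\Sigma+\mu\mu^\top\end{pmatrix},\qquad J=(0,\ I_q).$$
Then $WN=J$, and $N$ is the only symmetric solution of this equation with corner entry $1$. The matrix $W$ is linear in $t$. With subscripts denoting derivatives, it follows that
$$W_rN=-WN_r,\qquad W_rN_s+W_sN_r=-WN_{rs}.\tag{6}$$

Consider the matrix-valued vector field $V^s=\sum_r\kappa^{sr}W_rN$, and put $b^r=\sum_{s,u,v}\kappa^{rs}\kappa^{uv}\psi_{suv}$. We have
$$\sum_s\kappa^{sr}\partial_s\log|K|^{1/2}=\tfrac12b^r,\qquad \sum_s\partial_s\kappa^{sr}=-b^r .$$
Together with (6), these give
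$$|K|^{-1/2}\sum_s\partial_s(|K|^{1/2}V^s)=-\tfrac12W\Big(\sum_{r,s}\kappa^{rs}N_{rs}-\sum_rb^rN_r\Big).\tag{7}$$
Since $\omega_u^\top\eta_r=K_{ur}$ and $\omega_u^\top\eta_{rs}=\psi_{urs}$, the $b^r$ are the regression coefficients of $\sum\kappa^{rs}\eta_{rs}$. The bracket in (7) is therefore a block of $-2e$, expressed in raw moments, and it vanishes.

Also $\partial D/\partial t=K(t)(t-\theta)$, so
$$\sum_sV^s\partial_sD=\{W(t)-W(\theta)\}N(t)=J-W(\theta)N(t).$$
Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$. The divergence of $\chi(D/\rho)e^{-nD}|K|^{1/2}V$ integrates to zero over $\Theta$, which means that
$$\int\{\rho^{-1}\chi'(D/\rho)-n\chi(D/\rho)\}\{J-W(\theta)N(t)\}\,\nu_\theta(dt)=0 .$$
Let $\rho\to\infty$, using dominated convergence, and put $c(\theta)=\nu_\theta(\Theta)$. The uniqueness of the solution of $WN=J$ gives, at every design point,
$$c(\theta)^{-1}\int N(t)\,\nu_\theta(dt)=N(\theta).\tag{8}$$

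Now $\nu_\theta$ is $\exp\{n\theta^\top m(t)-n\psi(\theta)\}$ times a measure that does not involve $\theta$. Since $m$ is a linear function of the matrices $N$, equation (8) gives
$$\nabla c=n\int\{m(t)-m(\theta)\}\,\nu_\theta(dt)=0 .$$
So $c$ is constant. Under $\nu_\theta/c$, the vector $nm(t)$ then has moment generating function $\exp\{n\psi(\theta+s)-n\psi(\theta)\}$, which is that of $nT$. Hence $\hat\theta$ has law $\nu_\theta/c$, and (8) says that $\mathbb E\varepsilon=0$.

By Lemma 1, the MLEs in $\mathcal M$ and $\mathcal M_L$ agree outside an event whose contribution to the bias is exponentially small. Combining this with Theorem 1, we obtain the main result.

**Theorem 2.** *Under (A1) and (A2), exactly one of the following holds.*

1. *The residual $e$ is not identically zero. The bias of the fitted moments has exact order $n^{-1}$ wherever $e\ne0$.*
2. *The residual is identically zero and $\gamma$ is not. The bias has exact order $n^{-2}$ wherever $\gamma>0$.*
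3. *Both vanish identically. Then $\mathcal M$ is an open subset of a linear model $\mathcal M_L$, and the bias in $\mathcal M$ is exponentially small. In $\mathcal M_L$, for every $n>\max(2p,q)$, the fitted moments are exactly unbiased and $\hat\theta$ has density proportional to $|K(t)|^{1/2}e^{-nD(t,\theta)}$.*

We call the model *unbiased* in case 3. Equivalently, its bias is $o(n^{-2})$ at every parameter value. In particular, no curved model with a free scale has unbiased fitted moments for all large $n$, and no such model has a bias that starts at order $n^{-3}$ everywhere.

The density in case 3 is the formula of Barndorff-Nielsen (1983). Its exactness for decomposable graphical models is known and is used by Di Caterina, Reid and Sartori (2021). Here it follows from unbiasedness.

## 5 Special models

To list the unbiased models in a given class, we use the smoothness of the density in Theorem 2. The idea of the next lemma comes from the localization theorem of Atiyah, Bott and Gårding (1970).

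**Lemma 2.** *Let $\mathcal M_L$ be unbiased. Suppose that $f=(f_i)\in L$ is nonzero and that each $f_i$ has a nonempty set $\mathcal A_i$ of critical points. Then there is a nonzero $f'\in L$ such that each $f_i'$ attains its maximum at every point of $\mathcal A_i$.*

*Proof.* Take $n>\max(2p,q)$. Each $\mathcal A_i$ is an affine space. Choose a sample $y^0$ in which $y^0_{i1},\dots,y^0_{in}$ lie in $\mathcal A_i$ and span it affinely.

Suppose that $T(y^0)\in\mathcal T$. Take a smooth $\phi\ge0$ with compact support in $\mathcal T$ and $\phi(T(y^0))>0$, and consider
$$\Phi(z)=\mathbb E\Big[\phi(T)\exp\Big\{\sqrt{-1}\,z\sum_{i,j}f_i(Y_{ij})\Big\}\Big].$$
The double sum is a nonzero linear function of $T$, and $T$ has a smooth density on $\mathcal T$. Hence $\Phi(z)$ decays faster than every power of $z$.

We can also regard $\Phi(z)$ as an integral over the sample space. Its amplitude is smooth and nonnegative. It has compact support, because $L$ contains a list of strictly concave polynomials. The phase is constant on $\prod_i\mathcal A_i^n$ and is a nondegenerate quadratic form in the $d\ge1$ transverse coordinates. The amplitude has positive integral over $\prod_i\mathcal A_i^n$. Stationary phase for a quadratic form (Hörmander, 1983, Section 7.7) gives $|\Phi(z)|\sim Cz^{-d/2}$ with $C>0$, a contradiction.

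So $T(y^0)$ is a boundary point of the convex support. A supporting hyperplane gives a nonzero $f'\in L$ with
$$\sum_i\sup f_i'\le n^{-1}\sum_{i,j}f_i'(y^0_{ij}).$$
Thus each $y_{ij}^0$ maximizes $f_i'$. The maximizers of a quadratic polynomial form an affine space, which must contain $\mathcal A_i$. ∎

### 5.1 Univariate regression

Let $q=1$, with arbitrary mean and variance functions, and suppose that the model is unbiased. Write the elements of $L$ as pairs $(b,\lambda)\in\mathbb R^k\times\mathbb R^k$, where $f_i(y)=b_iy-\lambda_iy^2/2$. With products taken coordinatewise, define
$$\Lambda(u)=\{\lambda:(u\lambda,\lambda)\in L\},\qquad u\in\mathbb R^k .$$

By Lemma 2, the support of each nonzero vector in $\Lambda(u)$ contains that of a nonzero nonnegative vector in $\Lambda(u)$. Vectors with the same minimal support are proportional, so every vector of minimal support has constant sign.

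Every vector in a subspace is a sum of vectors of minimal support whose signs agree with its own (Rockafellar, 1969). Hence $\Lambda(u)$ is closed under positive parts, and so under coordinatewise minima. Distinct minimal supports are then disjoint. Therefore $\Lambda(u)$ has a basis of nonnegative vectors with disjoint supports.

Among the $(b,\lambda)\in L$ with all $\lambda_i\neq0$, let $L^\circ$ consist of those for which $\dim\Lambda(b/\lambda)$ takes its least value $d$. This set is dense in $L$, since its complement is a proper algebraic subset. At each point of $L^\circ$, the basis above partitions the design into $d$ groups. The restriction of $(b,\lambda)$ to each group, extended by zero, belongs to $L$.

For a fixed partition, this last property defines a subspace of $L$. There are finitely many partitions, so one of these subspaces is all of $L$. For that partition, $L$ is the direct sum of its restrictions to the groups.

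At every point of $L^\circ$, the $d$ restrictions of $\lambda$ then span $\Lambda(b/\lambda)$. They have minimal support and hence constant sign. By density, $\lambda$ takes no two opposite signs within a group for any element of $L$. This forces the restriction of $\lambda$ to each group to be a multiple of one fixed positive vector $w$. Within group $g$ the model is therefore
$$\mu_i=o_i+z_i^\top\beta_g,\qquad \Sigma_i=\sigma_g^2/w_i,\tag{9}$$
with known $o_i,z_i,w_i$, and with separate parameters for separate groups.

It remains to compute the bias in (9). Suppose that the group has $k_g$ points and $r_g$ independent regressors. Its leverages are $\ell_i=w_iz_i^\top(\sum_{l\in g}w_lz_lz_l^\top)^{-1}z_i$. Least-squares theory gives
$$\mathbb E\hat\mu_i=\mu_i,\qquad \mathbb E\hat M_i=\Sigma_i\{1+(\ell_i-r_g/k_g)/n\}.$$
Since the leverages sum to $r_g$, we have proved the following.

**Theorem 3.** *A model with $q=1$ is unbiased if and only if it is an open subset of a collection of separate linear regressions (9), each with constant leverages.*

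By the equivalence theorem of Kiefer and Wolfowitz (1960), constant leverage means that equal replication is D-optimal on the points of the group.

### 5.2 Models that do not depend on the units of measurement

Let $k=1$. Call the model *unit-free* if it is invariant under $(\mu,\Sigma)\mapsto(\Delta\mu,\Delta\Sigma\Delta)$ for all positive diagonal matrices $\Delta$. Put $y_0=1$ and $\tilde y=(y_0,\dots,y_q)^\top$. For a graph $G$ on $\{0,\dots,q\}$, let $L_G$ be spanned by $y_1^2,\dots,y_q^2$ and the products $y_ay_b$ over the edges of $G$.

Suppose that a unit-free model is unbiased. Its space $L$ is invariant under rescaling the variables. Distinct monomials transform by distinct characters, so $L$ is spanned by monomials. It contains all the squares, and hence $L=L_G$ for some $G$.

We claim that $G$ is chordal. The argument uses a planar configuration on a cycle, as in Buhl (1993). Suppose that $G$ has a chordless cycle of length $l\ge4$, with adjacency matrix $H$. Let $A$ equal $2\cos(2\pi/l)I-H$ on the cycle and zero elsewhere. Its eigenvalues on the cycle are
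$$2\cos(2\pi/l)-2\cos(2\pi j/l).$$
They are negative for $j=0$, zero for $j=\pm1$ and positive for $j=2$. The kernel of $A$ is spanned by its vectors with $y_0=1$, and these are critical points of $\tilde y^\top A\tilde y$.

Lemma 2 gives a nonzero $f'\in L_G$ that is maximal at all these points. Write $f'-\max f'=-\tilde y^\top A'\tilde y$. Then $A'$ is nonzero and positive semidefinite, vanishes at the non-edges of $G$, and annihilates $\ker A$. In particular it is supported on the cycle.

Averaging $A'$ over the rotations of the cycle gives a nonzero positive semidefinite combination of $I$ and $H$. This combination annihilates the modes $j=\pm1$, so it is a multiple of $A$. But $A$ is indefinite, which proves the claim.

Conversely, let $G$ be chordal. Its vertices can be ordered, starting at $0$, so that the earlier neighbours $P_a$ of each vertex $a$ form a clique (Lauritzen, 1996, Ch. 2). Completing squares from the last vertex backwards shows that $\mathcal M_{L_G}$ is the system of regressions of $Y_a$ on $Y_{P_a}$, with free coefficients $\beta_a$ and free error variances. The MLE is given by least squares in each equation.

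For an earlier vertex $b$, the fitted value of $\mathbb EY_aY_b$ is $\hat\beta_a^\top$ times the fitted value of $\mathbb EY_{P_a}Y_b$. Given the data on all earlier variables, $\hat\beta_a$ is unbiased and the second factor is fixed. The fitted value of $\mathbb EY_a^2$ is its sample value, because $y_a^2\in L_G$. Induction on $a$ gives exact unbiasedness for large $n$, with integrability supplied by Lemma 1.

**Theorem 4.** *A unit-free model is unbiased if and only if it is an open subset of $\mathcal M_{L_G}$ for a chordal graph $G$ on $\{0,\dots,q\}$.*

When the mean is unrestricted, vertex $0$ is joined to all others, and $\mathbb E\hat M=\mathbb E\hat\Sigma+\Sigma/n$. Unit-freeness then implies (A2). So, among all smooth unit-free covariance structures, $n\hat\Sigma/(n-1)$ has bias $o(n^{-2})$ everywhere precisely for open subsets of decomposable graphical models.

### 5.3 Variance components

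Let $k=1$ and $\mu=0$, and let $\Sigma=\sum_r\theta_rC_r$ range over all positive definite matrices of this form. Here $\xi=0$, so the Patriota–Lemonte correction vanishes. Formula (5) becomes
$$\sum_r\operatorname{tr}(\Sigma^{-1}C_r)\,\mathbb E(\hat\theta_r-\theta_r)=\gamma^2/n^2+O(n^{-3}).\tag{10}$$

Suppose that $\gamma=0$ at one point, and transform the responses so that $\Sigma=I$ there. By the definition of $h_{rs}$, the span of the $C_r$ is closed under $(A,B)\mapsto AB+BA$. It is thus a quadratic subspace in the sense of Seely (1971), and it is closed under inversion. The model is then linear, and $\hat\Sigma$ is the orthogonal projection of the sample second moment matrix on this span. This gives the following dichotomy.

**Corollary.** *If the covariance structure is congruent to a quadratic subspace containing $I$, the variance component estimates are exactly unbiased. Otherwise the $n^{-2}$ coefficient in (10) is strictly positive at every parameter value.*

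The error contrasts of a mixed model have this form. The corollary therefore also covers restricted maximum likelihood, when each replicate has its own fixed effects.

## 6 An exact illustration

Formula (5) can be checked in closed form. Let $q=3$ and $\mu=0$, with the single restriction $\Sigma_{12}=0$. Equivalently, $Y_1$ and $Y_2$ are independent, and $Y_3$ is regressed on both with error variance $\sigma^2$.

Let $E_{ab}$ denote the matrix units. At $\Sigma=I$, the directions $E_{13}+E_{31}$ and $E_{23}+E_{32}$ have unit length. Their $h$ is $-(E_{12}+E_{21})$, which also has unit length, and no other pair contributes. So $e=0$ and $\gamma^2=2$.

For the exact calculation, let $r$ be the uncentred sample correlation of $Y_1$ and $Y_2$. Then $\mathbb E(1-r^2)^{-1}=(n-2)/(n-3)$ for $n>3$. Conditioning on these two variables shows that only $\hat\Sigma_{33}$ is biased, and that
$$\mathbb E\hat\Sigma_{33}-\Sigma_{33}=\frac{2\sigma^2}{n}\Big\{\mathbb E\frac1{1-r^2}-1\Big\}=\frac{2\sigma^2}{n(n-3)}.$$
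Hence $\mathbb E\operatorname{tr}(\Sigma^{-1}\hat\Sigma)=3+2/\{n(n-3)\}$, in agreement with (5).

For an example with shared parameters, take the errors-in-variables model through the origin,
$$Y=\beta x+\epsilon,\qquad X=x+u .$$
Here $x,\epsilon,u$ are independent normal variables, the errors have mean zero, and the ratio $\rho=\operatorname{Var}(u)/\operatorname{Var}(x)\ge0$ is known. The model is unit-free, satisfies (A2), and has four parameters. Its moments obey
$$\mathbb EY\,\operatorname{Var}X=(1+\rho)\,\mathbb EX\,\operatorname{Cov}(X,Y).$$

A graph model with four parameters omits one edge of the triangle. It imposes this relation with $\rho=0$, or the same relation with $X$ and $Y$ exchanged, or zero covariance. By Theorem 4, the model is unbiased if and only if $\rho=0$. In that case $\beta$ still enters both the mean and the covariance. Thus multivariate models, unlike those of Theorem 3, can share parameters and remain exactly unbiased.

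## 7 Conclusions

For a normal model with a free scale, two residuals from the Patriota–Lemonte regression decide whether the fitted moments are biased. The residual $e$ gives the $n^{-1}$ term. If it vanishes, the residuals $h_{rs}$ force an $n^{-2}$ term unless the model is linear, and in that case no bias remains. The criterion uses only second derivatives of the mean and covariance functions.

We turned this criterion into explicit lists for three classes of models. We have not obtained an explicit list of all linear spaces $L$ with $e\equiv0$. We also do not know whether Theorem 2 holds without (A2).
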